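# EXACT AND ASYMPTOTICALLY LOSSLESS ELIMINATION OF THE CENSORING MECHANISM IN PARTLY INTERVAL CENSORED MODELS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider data coarsened at random by an unknown mechanism, each value being either seen exactly or located in an interval (a box in $\mathbb R^d$) of positive probability. Assume that the probability of an exact observation is bounded below and that the mechanism has finite mass. We give a randomized recursion that turns the observations into Poisson and exponential experiments with known exposures, and that preserves the full likelihood. Under one more integrability condition, $y+o_P(y)$ observations are converted exactly into a sample of Poisson($y$) size censored by a *known* mechanism, with asymptotically the same Fisher information. We deduce confidence intervals for bounded linear functionals. Their level is guaranteed for every sample size without these three conditions, and their length is asymptotically efficient under them. We also obtain a recursive kernel density estimator that needs no Kaplan–Meier weights.

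**Keywords.** Coarsening at random, double censoring, recursive estimation, Poisson process, semiparametric efficiency, confidence interval

**2020 Mathematics Subject Classification.** Primary 62N01, 62G15; Secondary 62B15, 62G07, 62G20

## 1. INTRODUCTION

Inference from censored data is much simpler when the censoring law is known. Weighted averages are then unbiased sums of independent terms, and the law of any statistic can be simulated. In practice this law has to be estimated, and these exact properties become approximations.

For right censoring, the estimator of Kaplan and Meier [17] can be analysed through the multiplicative intensity model of [1]. That theory does not apply directly to doubly or partly interval censored data. The estimator of [23] is defined implicitly, and its theory is asymptotic (see [12, 15], and [4] for kernel estimators). All these schemes are cases of coarsening at random [14, 10]. The mechanism cancels from likelihood ratios, but not from their sampling laws.

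Finite-sample guarantees are scarcer. For right censoring, [3] and [11] prove exponential inequalities, which do not give intervals of efficient length. The coverage of the intervals of [8] is proved there under progressive type II censoring. The fiducial method of [6] for interval censoring is justified asymptotically. For a bounded mean with complete data, by contrast, [21] obtains guaranteed coverage and efficient length together.

Recently, Mezhoud, Leulmi and Leulmi [18] adapted the recursive kernel estimators of [2] to right censoring. They start from a pseudo-estimator weighted by the true censoring law, and then substitute its Kaplan–Meier estimate. After this substitution the terms are dependent, and past weights must be revised as new data arrive. This raises the question studied here: can one return *exactly* to the situation of a known mechanism, without paying in efficiency?

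We show that one can, under the positivity and integrability conditions (C.1)–(C.3) below. Theorem 3.1 gives the data a multiplicative intensity structure with known exposures, which carries the whole likelihood, including the contribution of the censored observations. Theorem 3.2 replaces the unknown mechanism by a known one, losing a vanishing fraction of the observations and of the information. Theorem 3.4 extends the result of [21] to censored data. To our knowledge, no interval with both guaranteed level and efficient length was known for doubly or partly interval censored data.

Several ingredients are borrowed. Imputing a censored value from other observations goes back to [7]. Our imputation step is the soft local time construction of [19], and exponential variables that linearize a likelihood appear in data augmentation [5]. We validate the recursion by truncating it, as in perfect simulation [16]; see [9] for exact sampling from another kind of indirect data. The estimating functions of Section 3.1 are those of [20], tuned as in [22].

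Section 2 defines the model and the recursion. Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs.

## 2. ESTIMATION FRAME

Let $X$ have an unknown law $F$ on a known closed set $E\subset\mathbb R^d$. All functions of $x$ are considered on $E$. A *box* is a product of $d$ intervals, possibly degenerate or unbounded, and $\mathcal A$ is the set of boxes. A *mechanism* is a $\sigma$-finite measure $\nu$ on $\mathcal A$ such that
$$\pi(x):=1-\nu\{A:x\in A\}\ge0,\qquad x\in E .$$
Given $X=x$, the observation $O$ equals $x$ with probability $\pi(x)$, and is then called *exact*. Otherwise it is *censored*: it is a box, drawn according to $1_A(x)\nu(dA)$. The law of $O$ on the disjoint union $E\sqcup\mathcal A$ is
$$P_{F,\nu}(dx)=\pi(x)F(dx),\qquad P_{F,\nu}(dA)=F(A)\nu(dA).\tag{2.1}$$
Given $O=A$, the variable $X$ has law $F(\cdot\mid A)$. Boxes with $F(A)=0$ are almost surely never observed, and we delete them from $\nu$.

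We read i.i.d. observations with law (2.1), one at a time. The recursion uses levels $k=0,1,\dots$ Level $k$ has a simulated unit-rate Poisson clock $s_{k,1}<s_{k,2}<\cdots$ and a function $\varphi_k$, initially zero. The clocks are independent of each other and of the data.

**Production of the $i$-th point of level $k$.** Read one observation.

1. If it is an exact value $x$, the point is $(x,s_{k,i})$.
2. If it is a box $A$, proceed as follows.
   - Let $\Gamma$ be the minimum of $s-\varphi_k(x)$ over the unused points $(x,s)$ already produced on level $k+1$ with $x\in A$. Here $\min\emptyset=\infty$.
   - While the next clock time of level $k+1$ is smaller than $\sup_A\varphi_k+\Gamma$, produce the next point of level $k+1$ and update $\Gamma$.
   - Mark the minimizer $(x,s)$ as used, and replace $\varphi_k$ by $\varphi_k+\Gamma1_A$. The new point of level $k$ is $(x,s_{k,i})$.

A *cycle* produces the points of level $0$ with clock time at most $1$. Let $\xi_0$ be the set of these points, and put $e_0\equiv1$ and $W_0=1$. Using the final functions $\varphi_k$, define
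$$W_{k+1}=\sup_E\varphi_k,\qquad e_{k+1}=W_{k+1}-\varphi_k,$$
$$\xi_{k+1}=\{(x,s-\varphi_k(x)):(x,s)\text{ produced on level }k+1\text{ and unused}\}.$$

We record the cycle as a list of *steps*. First comes the *sampling step* $(e_0,\xi_0)$. Then comes one *waiting step* $(A,\Gamma)$ for each box read on level $0$, then the sampling step $(e_1,\xi_1)$, then the waiting steps of level $1$, and so on. The list ends at the first level that reads no box. The *design* of a step consists of its cycle, its level, and its function $e_k$ or its box $A$.

Let $N$ be the number of observations read in the cycle, and set
$$W=\sum_kW_k,\qquad e=\sum_ke_k,\qquad \Lambda=\sum_{\text{waiting steps}}\Gamma\,\delta_A .$$
By construction,
$$e(x)+\Lambda\{A:x\in A\}=W\quad\text{and}\quad e(x)\ge1,\qquad x\in E.\tag{2.2}$$
After each cycle we restart with new clocks, so that cycles are i.i.d. The recursion has no tuning parameter and uses neither $F$ nor $\nu$.

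## 3. RESULTS

We use the following assumptions.

- **(C.1):** $g:=\inf_E\pi>0$.
- **(C.2):** $\nu(\mathcal A)<\infty$.
- **(C.3):** $\kappa:=\int F(A)^{-1}\nu(dA)<\infty$.

Condition (C.1) is the usual positivity condition. Condition (C.3) implies (C.2), and it holds when $F(A)$ is bounded below $\nu$-almost everywhere. No smoothness is assumed, and $g$ and $\kappa$ need not be known.

**Theorem 3.1.** *Assume (C.1) and (C.2).*

*(i) A cycle ends almost surely, and $\mu:=\mathbb EN<\infty$.*

*(ii) The exact observations read correspond one to one to the points of the sets $\xi_k$. The censored ones correspond one to one to the waiting steps.*

*(iii) Condition on the preceding steps and on the design of the present step. In a sampling step, $\xi_k$ is then a Poisson process with intensity $F(dx)\,du$ on $\{(x,u):0<u\le e_k(x)\}$. In a waiting step, $\Gamma$ is exponential with rate $F(A)$.*

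*(iv) $\mathbb EW=\mu$, $\ \mathbb E\Lambda=\mu\nu$ and $\mathbb Ee(x)=\mu\pi(x)$.*

The Fisher information about $F$ is the operator on $L^2(F)$ given by
$$(\mathcal I_\nu a)(x)=\pi(x)a(x)+\int1_A(x)F(a\mid A)\,\nu(dA),$$
where $F(a\mid A)$ is the mean of $a$ under $F(\cdot\mid A)$. We have $\langle a,\mathcal I_\nu a\rangle=\mathbb E\big(\mathbb E[a(X)\mid O]^2\big)$. Thus $\mathcal I_\nu$ is self-adjoint, $g\le\mathcal I_\nu\le1$, and $\mathcal I_\nu1=1$.

**Theorem 3.2.** *For each $y>0$ there is a randomized sequential procedure, depending only on $E$ and $y$, with the following properties.*

*(i) Under (C.1) and (C.2), it stops almost surely. It returns a finitely supported mechanism $\hat\nu$, whose function $\hat\pi$ satisfies $\inf_E\hat\pi>0$, and a sample $O'_1,\dots,O'_M$. Given $\hat\nu$, the size $M$ is Poisson with mean $y$. Given $(\hat\nu,M)$, the sample is exactly i.i.d. with law $P_{F,\hat\nu}$.*

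*(ii) Under (C.1) and (C.3), it reads $y+O_P(y^{1-1/(16d)})$ observations as $y\to\infty$. Moreover, in probability,*
$$\sup_E|\hat\pi-\pi|\to0\qquad\text{and}\qquad\sup_{a\in L^2(F)\setminus\{0\}}\left|\frac{\langle a,\mathcal I_{\hat\nu}a\rangle}{\langle a,\mathcal I_\nu a\rangle}-1\right|\to0 .$$

**Remark 3.3.**

- Theorem 3.1 loses no part of the likelihood. Let $F$ have density $f$ with respect to some measure. Up to factors free of $F$, the conditional densities in (iii) multiply to
$$\exp\Big(-\int e\,dF\Big)\prod f(x)\ \prod F(A)\exp(-\Gamma F(A))=\exp(-W)\prod f(x)\prod F(A),$$
by (2.2). This is the full likelihood of $F$.
- By Theorem 3.2(i), any finite-sample guarantee proved for a known mechanism holds for the converted sample. For instance, every Monte Carlo test of $F=F_0$ keeps its level.
- With $\pi$ known, one could thin the exact observations down to a complete sample. Its information per original observation would be only $g$ times the identity. Theorem 3.2 retains the whole operator $\mathcal I_\nu$.

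### 3.1. Application to confidence intervals

Let $\theta=\int\psi\,dF$, where $\psi$ is measurable and $|\psi|\le1$. The semiparametric variance bound for $\theta$, even when $\nu$ is known, is (see [24, Chapter 25])
$$\sigma^2=\langle\psi,\mathcal I_\nu^{-1}\psi\rangle-\theta^2 .$$

Suppose that only $n$ observations are available, and let $\alpha\in(0,1)$. Put $L=\log(n+2)$, and apply the procedure of Theorem 3.2 with $y=n-n/L$. For a real function $b$ on the support of $\hat\nu$, define
$$D_b(B)=b(B),\qquad D_b(x)=\frac{\psi(x)-\sum_B\hat\nu\{B\}\,b(B)1_B(x)}{\hat\pi(x)} .$$
Under the mechanism $\hat\nu$ we have $\mathbb E[D_b(O)\mid X]=\psi(X)$. Hence $D_b(O)$ has mean $\theta$ and second moment $\int s_b\,dF$, where
$$s_b(x)=\hat\pi(x)D_b(x)^2+\sum_B\hat\nu\{B\}\,b(B)^21_B(x).$$

Run $\lceil y^{3/4}\rceil$ further cycles. Let $\hat F$ put mass $1/\lceil y^{3/4}\rceil$ at the location of each point of their sets $\xi_0$. Let $\hat b$ be the least-norm minimizer of $\int s_b\,d\hat F$ over $\max|b|\le L$.

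The variables $Z_i=D_{\hat b}(O'_i)$ are bounded by $\Delta=(1+L)/\inf\hat\pi$. Let $\hat\theta$ be their average, and put $\hat v=M^{-1}\sum Z_i^2-\hat\theta^2$ and $\alpha'=\alpha-7\Delta^2M^{-1/4}$. With $q_p$ the standard normal quantile, set
$$I_n=\Big[\hat\theta\pm M^{-1/2}\max\Big\{q_{1-\alpha'/2}\sqrt{\hat v+M^{-1/4}},\ \alpha^{-1/2}M^{-1/8}\Big\}\Big].$$
Take $I_n=\mathbb R$ instead if $M=0$, if $\alpha'\le0$, or if the construction asks for more than $n$ observations.

**Theorem 3.4.** *For every $n$, every $F$ and every mechanism $\nu$,*
$$\mathbb P(\theta\in I_n)\ge1-\alpha .$$
*If (C.1) and (C.3) hold, then $\sqrt n\,\mathrm{length}(I_n)\to2q_{1-\alpha/2}\,\sigma$ in probability.*

The probability includes the auxiliary randomization. The constants are not optimized, and $I_n$ may be uninformative until $n$ is very large.

### 3.2. Application to recursive density estimation

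Let $d=1$, and let $K$ be a bounded density supported in $[-1,1]$ with $\int vK(v)\,dv=0$. Take $\ell\in[0,1]$ and $h_r=r^{-\gamma}$ with $\frac15<\gamma<\frac13$.

In cycle $r$, let $\underline e_k$ be the infimum of $e_k$ on $[t-h_r,t+h_r]$. Put
$$a_r=\sum_k\underline e_k,\qquad S_r=\sum_k\ \sum_{(x,u)\in\xi_k,\ u\le\underline e_k}K\Big(\frac{t-x}{h_r}\Big),\qquad \hat f^\ell_R(t)=\frac{\sum_{r\le R}h_r^{-\ell}S_r}{\sum_{r\le R}h_r^{1-\ell}a_r}.$$
Between cycles, only $R$ and these two sums are stored.

**Corollary 3.5.** *Assume (C.1) and (C.2). Let $t$ be an interior point of $E$ such that $\nu\{A:t\text{ is an endpoint of }A\}=0$. Suppose that $F$ has a density $f$ near $t$, twice differentiable at $t$. Let $n_R$ be the number of observations read in $R$ cycles, and put $\beta_p=1/(1-\gamma p)$. Then, in distribution as $R\to\infty$,*
$$\sqrt{n_Rh_R}\,\big(\hat f_R^\ell(t)-f(t)\big)\to\mathcal N\Big(0,\ \frac{\beta_{1-2\ell}}{\beta_{1-\ell}^2}\,\frac{f(t)}{\pi(t)}\int K^2\Big).$$

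For right censoring, this is the variance obtained in [18].

## 4. EXAMPLES

**Right censoring.** Let the lifetime $T$ and the censoring time $C$ be independent, with $\mathbb P(\min(T,C)\ge\tau)>0$. Take $X=\min(T,\tau)$ and $E=[0,\tau]$. We observe $X$ if $X\le C$, and $(C,\infty)$ otherwise. Then $\pi(x)=\mathbb P(C\ge x)$, and (C.1)–(C.3) hold.

To illustrate a cycle, suppose that level $0$ has one clock time in $(0,1]$ and reads $A=(c,\infty)$. Suppose that level $1$ has clock times $0.4$ and $1.1$, and reads exact values $x_1\le c<x_2$. Then $\xi_0$ contains the location $x_2$, and the waiting step is $(A,1.1)$. The last step is $e_1=1.1\cdot1_{[0,c]}$, $\xi_1=\{(x_1,0.4)\}$.

**Double censoring.** Let $E=[\tau_0,\tau_1]$, and let $U\le V$ be independent of $X$. We observe $X$ if $U\le X\le V$. Otherwise we observe whichever of $(-\infty,U)$ and $(V,\infty)$ contains $X$. The assumptions hold, for instance, if $\inf_E\mathbb P(U\le x\le V)>0$ and $F$ has atoms at $\tau_0$ and $\tau_1$.

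**Partly interval censored data.** Independently of $X$, a subject is either followed continuously, with probability $p>0$, or inspected at finitely many times. In the second case only the interval containing $X$ is recorded. Then $g\ge p$. Condition (C.3) reads $\mathbb E\sum_j1/F(A_j)<\infty$, where the $A_j$ are the inspection intervals of positive probability.

**Missing components.** Categorical vectors with components missing at random, in any pattern, are covered whenever $\pi>0$.

The model excludes censoring sets of probability zero. These occur in bivariate right censoring of continuous lifetimes, and when a continuous covariate is recorded for censored subjects.

## 5. APPENDIX

A *grid* is a finite set of points on each coordinate axis. It cuts that axis into these points and open *gaps*, and products of such pieces are *cells*. For a box $A$, let $A^+$ be the union of the cells meeting $A$. This is again a box.

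For a finite measure $\lambda$ on $\mathcal A$, let $\lambda^+$ be its image under $A\mapsto A^+$. For measures, $\|\cdot\|$ is the total variation norm. For a gap $J$, let $\mathcal A_J$ be the set of boxes whose side on the axis of $J$ has an endpoint in $J$. If $x\in A^+\setminus A$, then some coordinate of $x$ lies in a gap $J$ with $A\in\mathcal A_J$. Therefore
$$\omega(\lambda):=\sup_{x\in E}\lambda\{A:x\in A^+\setminus A\}\le d\max_J\lambda(\mathcal A_J).\tag{5.1}$$

### Proof of Theorem 3.1

**The loop.** Ties have probability zero and are ignored. When the loop for a box $A$ on level $k$ stops, every later clock time of level $k+1$ exceeds $\sup_A\varphi_k+\Gamma$. So no point produced later could lower $\Gamma$.

Conversely, a point produced during the loop has time at most $\sup_A\varphi_k+\Gamma$. If the final minimizer precedes it, this follows from the loop condition. Otherwise its time is at most that of the minimizer.

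Hence, after each production on level $k$, the points produced on level $k+1$ are exactly those with time at most $\sup_E\varphi_k$.

**A truncated recursion.** The level of an observation is chosen before it is read. We may therefore give each level its own i.i.d. sequence $(O_{k,i})_i$. Fix $Q\ge1$, and replace the sequence of level $Q$ by i.i.d. exact values with law $F$.

Let $\Pi_k=\{(X_{k,i},s_{k,i})\}_{i\ge1}$ be the points that level $k$ would produce if called indefinitely. Let $\Gamma_{k,i}$ be the corresponding values of $\Gamma$, set to zero for exact observations. The process $\Pi_Q$ is Poisson with intensity $F(dx)\,du$ on $E\times(0,\infty)$.

Consider such a process and a box with $F(A)>0$. The lowest point above $A$ has location with law $F(\cdot\mid A)$, and an independent exponential height $\Gamma$ with rate $F(A)$. Remove this point and lower the other points above $A$ by $\Gamma$. By lack of memory, the result is a Poisson process with the same intensity, independent of the removed point.

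Iterating this fact, and using downward induction on $k$, we obtain the following for $k<Q$.

(a) The triples $(X_{k,i},O_{k,i},\Gamma_{k,i})$, $i\ge1$, are i.i.d. The first two coordinates have the law of $(X,O)$. Given them, the third is exponential with rate $F(A)$ when $O_{k,i}=A$. The triples are independent of the clock of level $k$, so $\Pi_k$ is Poisson with intensity $F(dx)\,du$.

(b) After any fixed number $j$ of productions on level $k$, the unused points of $\Pi_{k+1}$, lowered by $\varphi_k$, form a Poisson process with the same intensity. It is independent of the first $j$ triples.

**The conditional laws.** Let $N_k$ be the number of points produced on level $k$ in the cycle. Let $\mathcal U_k$ be generated by the clocks of levels $\le k$ and the observations of levels $<k$. It is independent of the triples in (a) and the processes in (b).

Levels $0,\dots,k-1$ see only the points returned by level $k$. So the event $\{N_k=j\}$ is determined by $\mathcal U_k$ and $X_{k,1},\dots,X_{k,j}$. On this event, the same variables determine all steps up to $(e_k,\xi_k)$. Put
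$$\mathcal H_k=\sigma(\mathcal U_k,N_k,X_{k,1},\dots,X_{k,N_k}).$$
Applying (a) and (b) on each event $\{N_k=j\}$ gives three facts.

- Given $\mathcal H_k$, the $O_{k,i}$ with $i\le N_k$ are independent, and $O_{k,i}$ is exact with probability $\pi(X_{k,i})$.
- Given also these observations, the $\Gamma$'s of the censored ones are independent exponentials with rates $F(O_{k,i})$.
- Given also these $\Gamma$'s, the lowered unused points of $\Pi_{k+1}$ form a Poisson process with intensity $F(dx)\,du$.

By the analysis of the loop, $\xi_{k+1}$ is the part of this last process under the graph of $e_{k+1}$. Also $\xi_0$ is a restriction of $\Pi_0$. This proves (iii) for the truncated recursion.

**A bound uniform in $Q$.** Put $m_k=\mathbb EN_k$ and $p_k=\mathbb P(N_k>0)$, and let $k<Q$.

The number $N_{k+1}$ equals $|\xi_{k+1}|$ plus the number of boxes read on level $k$. By the facts above, these two terms have means $\mathbb E\int e_{k+1}\,dF$ and $\mathbb E\int\varphi_k\,dF$. Hence $m_{k+1}=\mathbb EW_{k+1}$.

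Since $\nu$ is finite, (5.1) provides a grid with $\omega(\nu)\le g/4$. For each cell $c$ meeting $E$,
$$\mathbb E\big[\Gamma_{k,1}1\{O_{k,1}\in\mathcal A,\ c\subset O_{k,1}^+\}\big]=\nu\{A:c\subset A^+\}\le1-3g/4 .$$
There are finitely many cells. By the $L^1$ law of large numbers, there is an integer $j_0$, independent of $k$ and $Q$, such that
$$\mathbb E\sup_{x\in E}\sum_{i\le j_0}\Gamma_{k,i}1_{O_{k,i}}(x)\le(1-g/2)j_0 .$$

Cut the triples of level $k$ into blocks of length $j_0$. The event $\{N_k>(l-1)j_0\}$ is independent of block $l$. Bounding $W_{k+1}$ by the sum of the suprema over the blocks that are started, we get
$$m_{k+1}\le(1-g/2)\,j_0\,\mathbb E\lceil N_k/j_0\rceil\le(1-g/2)m_k+j_0p_k .\tag{5.2}$$

Next, $N_{k+1}=0$ exactly when level $k$ reads no box. The first of the three facts gives
$$p_k-p_{k+1}\ge\mathbb E\big[g^{N_k}1\{N_k>0\}\big].$$
With $C_0=j_0g^{-4j_0/g}$, we have $j_0\le gj/4+C_0g^j$ for every $j\ge1$. So (5.2) yields
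$$m_{k+1}\le(1-g/4)m_k+C_0(p_k-p_{k+1}).$$
Summing over $k<Q$ and using $m_0=1$, we obtain
$$\sum_{k\le Q}m_k\le C_1:=4(1+C_0)/g .$$

**Removal of the truncation.** If $N_Q>0$, then $N_k>0$ for all $k\le Q$. Hence $p_Q\le C_1/(Q+1)$. The true cycle coincides with the truncated one on $\{N_Q=0\}$. It therefore ends almost surely, and the law of its list of steps is the total variation limit of the truncated laws. This gives $\mathbb EN\le C_1$ and proves (i) and (iii).

For (ii), follow an exact value from the level where it is read. Each time its point is used, the value is copied to one point of the preceding level. It ends in exactly one $\xi_k$, and every point of every $\xi_k$ arises in this way. The statement about boxes holds by definition.

For (iv), integrating (2.2) and using (ii) gives
$$N-W=\sum_k\Big(|\xi_k|-\int e_k\,dF\Big)+\sum_{\text{waiting steps}}\big(1-\Gamma F(A)\big).\tag{5.3}$$
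So $\mathbb EW=\mu$ by (iii). For $u\ge0$ on $\mathcal A$, (iii) and Wald's identity for the original stream give
$$\mathbb E\int u\,d\Lambda=\mathbb E\sum_{\text{waiting steps}}\frac{u(A)}{F(A)}=\mu\int u\,d\nu .$$
The identity for $e$ now follows from (2.2). $\square$

### Proof of Theorem 3.2

A *run of size $m$* consists of complete cycles, performed until at least $m$ observations have been read. Its totals are again written $N,W,e,\Lambda$, and they satisfy (2.2).

**The procedure.** It has four stages, each using new observations.

1. Read $k_y=\lceil y^{1/(4d)}\rceil$ observations. Let the grid consist of the finite endpoints of the sides of their boxes. As $y\to\infty$, there are $O(y^{1/4})$ cells and $O(y^{1/2})$ boxes of the form $A^+$.

2. Perform a run of size $y^{3/4}$, and put $\hat\nu=\Lambda^+/(W+\omega(\Lambda))$. By (2.2), $\Lambda^+\{B:x\in B\}\le W+\omega(\Lambda)-1$. So $\hat\nu$ is a mechanism with $\inf\hat\pi>0$. Define the region $\mathcal D$ as the disjoint union of
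$$\mathcal D_0=\{(x,u):0<u\le y\hat\pi(x)\}\qquad\text{and}\qquad\mathcal D_B=B\times(0,y\hat\nu\{B\}],\quad B\in\operatorname{supp}\hat\nu .$$

3. Perform a run of size $y$, and stack its steps in order.
   - A sampling step is shifted upwards by the sum of the functions $e_k$ of the preceding sampling steps. Its region and its points are placed in $\mathcal D_0$.
   - A waiting step $(A,\Gamma)$ with $A^+=B$ covers $A\times(z,z+\Gamma]$ in $\mathcal D_B$, and contributes one point at height $z+\Gamma$. Here $z$ is the sum of the preceding $\Gamma$'s with the same $B$. The location of this point is not needed.

   Whatever falls outside $\mathcal D$ is discarded. The covered regions are disjoint.

4. Let $\rho(x)$ be the total length of the uncovered part of $\mathcal D$ above $x$. Run $\lceil\sup\rho\rceil$ cycles and stack their sets $\xi_0$. This gives a Poisson process with intensity $F(dx)\,du$ on $E\times(0,\lceil\sup\rho\rceil]$. Transfer its part under the graph of $\rho$ to the uncovered region, by piecewise vertical translations.

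Output the location of each point of $\mathcal D_0$, and one copy of $B$ for each point of $\mathcal D_B$, in uniformly random order. The procedure stops almost surely by Theorem 3.1(i).

**Exactness.** Condition on stages 1 and 2. Let $h\ge0$ be bounded and measurable on $E\sqcup\mathcal A$. Regard it as a function on $\mathcal D$, equal to $h(x)$ on $\mathcal D_0$ and to $h(B)$ on $\mathcal D_B$. For $\mathcal C\subset\mathcal D$, put
$$c(\mathcal C)=\int_{\mathcal C}(1-\exp(-h))\,F(dx)\,du .$$
Treat stage 4 as a last step. Let $\mathcal C_j$ be the region covered by step $j$, and let $H_j$ be the sum of $h$ over its retained points. We claim that, given the past and the design,
$$\mathbb E\exp\big(c(\mathcal C_j)-H_j\big)=1.\tag{5.4}$$

For a sampling step, and for stage 4, this is the Laplace functional of a Poisson process. For a waiting step, put $l=(y\hat\nu\{B\}-z)_+$, $\lambda=F(A)$ and $w=\exp(-h(B))$. Then $c(\mathcal C_j)=\lambda(1-w)\min(\Gamma,l)$, and the expectation equals
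$$\int_0^l\lambda w\exp(-\lambda ws)\,ds+\exp(-\lambda wl)=1 .$$

The partial products of the variables in (5.4) thus form a martingale bounded by $\exp(c(\mathcal D))$. The $\mathcal C_j$ partition $\mathcal D$, so
$$\mathbb E\exp\Big(-\sum_jH_j\Big)=\exp(-c(\mathcal D))=\exp\Big(-y\int(1-\exp(-h))\,dP_{F,\hat\nu}\Big).$$
The output is therefore a Poisson process with intensity $yP_{F,\hat\nu}$. This proves (i).

**Number of observations.** Assume (C.3), and put $\delta=y^{-1/(16d)}$.

No endpoint read in stage 1 lies in a gap. The Dvoretzky–Kiefer–Wolfowitz inequality, applied to each of the $2d$ endpoints, gives $\max_JP_{F,\nu}(\mathcal A_J)=O_P(k_y^{-1/2})$. By the Cauchy–Schwarz inequality, $\nu(\mathcal A_J)^2\le\kappa P_{F,\nu}(\mathcal A_J)$. Hence
$$\max_J\nu(\mathcal A_J)=O_P(\delta),\qquad\omega(\nu)=O_P(\delta).\tag{5.5}$$

For one cycle and a measurable $\mathcal B\subset\mathcal A$, write
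$$\Lambda(\mathcal B)-N\nu(\mathcal B)=\sum_{\text{waiting steps}}\Big(\Gamma-\frac1{F(A)}\Big)1_{\mathcal B}(A)+\sum_{i\le N}\Big(\frac{1_{\mathcal B}(O_i)}{F(O_i)}-\nu(\mathcal B)\Big),$$
where the last fraction is zero for exact observations. The first sum is a martingale in the order of the steps. The second is a stopped centered i.i.d. sum in the order of reading. Each has second moment at most $\mu\int_{\mathcal B}F(A)^{-1}\nu(dA)$. Similarly, (5.3) gives $\mathbb E(N-W)^2=\mu$.

For a run of size $m\to\infty$, renewal theory gives $\mathbb EN=O(m)$ and $N-m=O_P(1)$. Wald's second identity, applied to the cycles, then gives a constant $C$ such that
$$\mathbb E(N-W)^2\le Cm,\qquad\mathbb E\big(\Lambda(\mathcal B)-N\nu(\mathcal B)\big)^2\le Cm\int_{\mathcal B}\frac{\nu(dA)}{F(A)} .$$

The grid is independent of the run. Summing over the $O(y^{1/2})$ disjoint classes $\{A:A^+=B\}$ and using the Cauchy–Schwarz inequality, we get
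$$\|\Lambda^+-N\nu^+\|=O_P(y^{1/4}m^{1/2}).$$
Each box belongs to at most $2d$ classes $\mathcal A_J$, so also $\max_J|\Lambda(\mathcal A_J)-N\nu(\mathcal A_J)|=O_P(m^{1/2})$. With (5.1) and (5.5), it follows for both $m=y^{3/4}$ and $m=y$ that
$$|W-m|+\|\Lambda^+-m\nu^+\|+\omega(\Lambda)=O_P(m\delta).\tag{5.6}$$
In particular,
$$\|\hat\nu-\nu^+\|=O_P(\delta),\qquad\sup_E|\hat\pi-\pi|\le\|\hat\nu-\nu^+\|+\omega(\nu)=O_P(\delta).\tag{5.7}$$

Now consider the run of stage 3. By (2.2), $e(x)\ge W-\Lambda^+\{B:x\in B\}$. So the uncovered length above $x$ in $\mathcal D_0$ is at most $|W-y|+\|\Lambda^+-y\hat\nu\|$. The total uncovered length above $x$ in the regions $\mathcal D_B$ is at most $\omega(\Lambda)+\|\Lambda^+-y\hat\nu\|$.

By (5.6) and (5.7), $\sup\rho=O_P(y\delta)$. Stage 4 reads $\mu\lceil\sup\rho\rceil$ observations in conditional mean. The four stages therefore read $y+O_P(y\delta)$ observations.

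**Information.** Let $\|a\|_2=1$, and put $V_A=\min_{c\in\mathbb R}\int_A(a-c)^2dF\le1$. Then
$$\langle a,\mathcal I_\nu a\rangle=1-\int V_A\,\nu(dA),$$
and likewise for $\hat\nu$. Take $c=F(a\mid A)$, which satisfies $c^2\le1/F(A)$. This gives
$$0\le V_{A^+}-V_A\le2\int_{A^+\setminus A}a^2dF+2\,\frac{F(A^+\setminus A)}{F(A)} .$$
By Fubini's theorem, for every $\varepsilon>0$,
$$|\langle a,(\mathcal I_{\hat\nu}-\mathcal I_\nu)a\rangle|\le\|\hat\nu-\nu^+\|+2\omega(\nu)+\frac{2\omega(\nu)}\varepsilon+2\int_{F(A)<\varepsilon}\frac{\nu(dA)}{F(A)} .$$
The right side does not depend on $a$. Let $y\to\infty$ and then $\varepsilon\to0$. Since $\mathcal I_\nu\ge g$, (ii) follows. $\square$

### Proof of Theorem 3.4

**Coverage.** First assume (C.1) and (C.2), and run the construction on an unlimited stream. Imposing the limit of $n$ observations can only replace the interval by $\mathbb R$.

Condition on $(\hat\nu,\hat F,M)$, with $M\ge1$ and $\alpha'>0$. The $Z_i$ are i.i.d. with mean $\theta$ and some variance $v$, and $|Z_i|\le\Delta$ with $\Delta\ge1$. Consequently
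$$\mathbb E|\hat v-v|\le3\Delta^2M^{-1/2}.\tag{5.8}$$

If $v<M^{-1/4}$, Chebyshev's inequality bounds the probability of missing $\theta$ by $\alpha$.

If $v\ge M^{-1/4}$, then (5.8) gives $\mathbb P(v>\hat v+M^{-1/4})\le3\Delta^2M^{-1/4}$. The Berry–Esseen inequality, which holds with constant $1$, gives
$$\mathbb P\big(\sqrt M|\hat\theta-\theta|>q_{1-\alpha'/2}\sqrt v\big)\le\alpha'+\frac{4\Delta}{\sqrt{Mv}}\le\alpha'+4\Delta^2M^{-1/4}.$$
These two bounds add up to $\alpha$.

For an arbitrary mechanism, put
$$\nu_j(dA)=(1-1/j)\,1\{F(A)\ge1/j\}\,\nu(dA).$$
This mechanism satisfies (C.1), and its mass is at most $j$. Moreover,
$$\|P_{F,\nu_j}-P_{F,\nu}\|\le2\int F(A)\,(\nu-\nu_j)(dA)\to0 .$$
The interval $I_n$ is a fixed randomized function of $n$ observations, and $\theta$ does not depend on $j$. So the coverage bound passes to the limit.

**Length.** Assume (C.1) and (C.3). By Theorem 3.2(ii), at most $n$ observations are needed with probability tending to one. Also $M/n\to1$ in probability, $\Delta=O_P(L)$, and $\alpha'\to\alpha$ in probability. Put $S(b)=\int s_b\,dF$. By (5.8), it remains to prove that $S(\hat b)\to\sigma^2+\theta^2$ in probability.

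Let $a=\mathcal I_{\hat\nu}^{-1}\psi$ and $b^*(B)=F(a\mid B)$. Under the mechanism $\hat\nu$, we have $D_{b^*}(O)=\mathbb E[a(X)\mid O]$. Hence $\mathbb E[D_b(O)D_{b^*}(O)]=\langle\psi,a\rangle$ for every $b$. By the Cauchy–Schwarz inequality and Theorem 3.2(ii),
$$\min_bS(b)=S(b^*)=\langle\psi,\mathcal I_{\hat\nu}^{-1}\psi\rangle\to\sigma^2+\theta^2\quad\text{in probability.}$$

Clip $b^*$ to $[-L,L]$. This does not increase the contribution of the boxes to $S$. Since $|b^*(B)|\sqrt{F(B)}\le\|a\|_2=O_P(1)$, it changes the numerator of $D_{b^*}(x)$, in $L^2(F)$, by at most
$$\|a\|_2\,\hat\nu\big\{B:F(B)<\|a\|_2^2/L^2\big\}\le\|a\|_2\Big(\nu\big\{A:F(A)<\|a\|_2^2/L^2\big\}+\|\hat\nu-\nu^+\|\Big)=o_P(1).$$
As $1/\inf\hat\pi=O_P(1)$, the minimum of $S$ over $\max|b|\le L$ has the same limit $\sigma^2+\theta^2$.

Finally, on each cell, $s_b$ is a quadratic polynomial in $\psi(x)$. Its coefficients are $O_P(L^2)$, uniformly over the cells and over $\max|b|\le L$. Since $\hat F$ is a normalized Poisson process independent of the grid,
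$$\sup_{\max|b|\le L}\Big|\int s_b\,d(\hat F-F)\Big|\le O_P(L^2)\sum_{\text{cells }c}\ \sum_{p=0}^2\Big|\int_c\psi^p\,d(\hat F-F)\Big|=O_P(L^2y^{-1/4}).$$
Hence $S(\hat b)\to\sigma^2+\theta^2$ in probability. $\square$

### Proof of Corollary 3.5

Almost surely, all the functions $e_k$ of a cycle are constant near $t$. By dominated convergence, $a_r$ differs from the value $e(t)$ of cycle $r$ by $o(1)$ in $L^1$. Theorem 3.1(iv), the $L^1$ law of large numbers and summation by parts give
$$\frac1{Rh_R^p}\sum_{r\le R}h_r^pa_r\to\beta_p\,\mu\pi(t)\quad\text{in probability, whenever }\gamma p<1.\tag{5.9}$$

Put $K_r(x)=K((t-x)/h_r)$. A Taylor expansion gives $\int K_r\,dF=h_r(f(t)+O(h_r^2))$. Using (5.9) with $p=1-\ell$ and $p=3-\ell$, we obtain
$$\hat f_R^\ell(t)-f(t)=\frac{\sum_{r\le R}h_r^{-\ell}\big(S_r-a_r\int K_r\,dF\big)}{\sum_{r\le R}h_r^{1-\ell}a_r}+O_P(h_R^2).$$
The last term is $o_P((Rh_R)^{-1/2})$, because $\gamma>1/5$.

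Divide the numerator by $(Rh_R^{1-2\ell})^{1/2}$. By Theorem 3.1(iii), the result is a martingale sum over the sampling steps. Each increment is a compensated Poisson integral, with integrand bounded by some $\epsilon_R=O((Rh_R)^{-1/2})$.

We have $h_r^{-1}\int K_r^2\,dF\to f(t)\int K^2$. So, by (5.9), the conditional variances $v_j$ of the increments satisfy
$$\sum_jv_j\to\beta_{1-2\ell}\,\mu\pi(t)f(t)\int K^2\quad\text{in probability.}$$
The variable $a_r$ is bounded by the $W$ of cycle $r$, and these are i.i.d. and integrable. Hence $a_r=o(r)$ almost surely, and $\max_jv_j\to0$. The conditional fourth moments are at most $(\epsilon_R^2+3v_j)v_j$, so their sum tends to zero in probability.

The conditional variances thus converge to a constant and the conditional Lindeberg condition holds. The martingale central limit theorem [13, Corollary 3.1] applies. The result follows from (5.9) with $p=1-\ell$, from $n_R/R\to\mu$, and from Slutsky's theorem. $\square$
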